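# A SHORT PROOF OF ZOWE'S THEOREMS ON THE SUBDIFFERENTIABILITY OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Zowe [9] proved that a convex function from a reflexive Banach space into an ordered locally convex space is subdifferentiable at every interior point of continuity, provided the dual of the closed order cone has a Mackey interior point. For weakly compact order intervals he also obtained regular subdifferentiability. We derive both results from one application of Zorn's lemma: a minimal convex minorant compatible with a given scalar subgradient is linear. The proof requires only that the domain be a Mackey space, that the dual cone be generating, and that order intervals be weakly compact. The last two properties both follow from Zowe's condition on the dual cone.

## 1. Introduction and notations.

We work with two real Hausdorff locally convex spaces $X$, $Y$ and their duals $X'$, $Y'$. The order $\leqq$ of $Y$ comes from a closed convex cone $C$ with $C\cap -C=\{0\}$. Put

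$$[u,z]:=(u+C)\cap(z-C),\qquad C':=\{y'\in Y':\langle y,y'\rangle\ge 0\text{ for all }y\in C\}.$$

The symbol $Y_\sigma$ means $Y$ with its weak topology. Spaces of continuous linear mappings are written $\mathscr L(\cdot,\cdot)$, and $\mathscr L_s(\cdot,\cdot)$ when they carry the topology of pointwise convergence. $X$ is a *Mackey space* if its topology is the Mackey topology $\tau(X,X')$. Every Banach space is one [7, chapter IV, 3.4].

Let $K\subset X$ be convex and let $f:K\to Y$ be convex with respect to $\leqq$. Our standing assumption is:

(1.1) *$x_0$ is an interior point of $K$, and $f:K\to Y_\sigma$ is continuous at $x_0$.*

The *subdifferential* of $f$ at $x_0$ is

$$\partial f(x_0):=\{T\in\mathscr L(X,Y): T(x-x_0)\leqq f(x)-f(x_0)\text{ for all }x\in K\},$$

and its elements are the *subgradients*. The same definition applies to the real convex functions $y'\circ f$, $y'\in C'$. One calls $f$ *regularly subdifferentiable* at $x_0$ if

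$$y'\circ\partial f(x_0)=\partial(y'\circ f)(x_0)\quad\text{for all }y'\in C'.\tag{1.2}$$

Valadier [8] studied these notions for order complete vector lattices. Zowe [9, Theorems 3.3 and 3.4] dispensed with the lattice structure, assuming that $X$ is a reflexive Banach space and that $C'$ has a $\tau(Y',Y)$-interior point. For interior $y'$ he lifts the exposed points of $\partial(y'\circ f)(x_0)$ to subgradients of $f$. He then reaches (1.2) by a strong form of the Krein–Milman theorem and an approximation of the remaining $y'$.

The existence of subgradients has since been proved in other ways. Fel'dman [3] builds them from directional minorants, under conditions on the range alone; see also Borwein [1], [2] and Németh [5]. Closest to the present note are the abstract support theorems of Olbryś and Páles [6], where Zorn's lemma is applied to convex minorants. An existence theorem, however, does not prescribe $y'\circ T$. The customary passage to (1.2) takes three more steps: one constructs the vector-valued directional derivative, shows that it is attained by a subgradient in each direction, and applies a separation argument to the compact set $y'\circ\partial f(x_0)$.

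Our proof omits all three steps. We build the desired value of $y'\circ T$ into the family of minorants, and show that a minimal member is linear by averaging two of its translates. This gives (1.2) directly, for every $y'$ and every scalar subgradient. Existence is the case $y'=0$. Minimal minorants are a known device, as just noted, and translates of the kind we use occur in Kakutani's proof of the Hahn–Banach theorem [4]. What we believe to be new is the averaging argument in proposition 2.2.

Besides Zorn's lemma and Tychonoff's theorem, we use three textbook facts (see [7, chapter IV]):

- Closed convex sets are weakly closed.
- A nonvoid closed convex symmetric set equals its bipolar.
- A linear mapping from a Mackey space into a locally convex space is continuous if it is continuous for the weak topologies [7, chapter IV, 7.4].

Replacing $f$ by $f(x_0+\cdot)-f(x_0)$, we assume in all proofs that $x_0=0$ and $f(0)=0$.

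## 2. Auxiliary propositions.

In this section *all order intervals are supposed to be compact in $Y_\sigma$*. Mappings from $K$ into $Y$ are ordered pointwise and given the product topology of $(Y_\sigma)^K$. We consider the convex set

$$G:=\{g:K\to Y:\ g\text{ is convex},\ g(0)=0,\ g\leqq f\}.$$

PROPOSITION 2.1. *$G$ is compact, and every nonvoid closed subset $F$ of $G$ has a minimal element.*

PROOF. $G$ is closed in $(Y_\sigma)^K$, because $C$ is weakly closed. Given $x\in K$, choose $s>0$ with $-sx\in K$. For $g\in G$ convexity gives $0\leqq sg(x)+g(-sx)$, so that

$$g(x)\in[-s^{-1}f(-sx),\,f(x)].$$

Hence $G$ is compact by Tychonoff's theorem.

As $g$ runs through a chain in $F$, the sets $\{u\in F:u\leqq g\}$ are nested, compact and nonvoid. A point of their intersection is a lower bound of the chain, so Zorn's lemma applies. ∎

PROPOSITION 2.2. *Let $y'\in C'$ and $x'\in\partial(y'\circ f)(0)$. Then there is a linear mapping $T:X\to Y$ with $T\leqq f$ on $K$ and $y'\circ T=x'$.*

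PROOF. The set

$$F:=\{g\in G:\ y'\circ g\ge x'\text{ on }K\}$$

is closed and contains $f$. Let $g$ be a minimal element of $F$.

*Step 1: $g$ extends to a sublinear mapping $p$.* For $0<t\le1$ the mapping $x\mapsto t^{-1}g(tx)$ lies below $g$ by convexity, and it belongs to $F$. So it equals $g$. Therefore

$$p(x):=t^{-1}g(tx)\qquad(x\in X,\ t>0,\ tx\in K)$$

does not depend on $t$ and defines a positively homogeneous extension of $g$ to $X$. Any two points can be scaled into $K$ by a common factor. Thus $p$ is convex, hence subadditive. It follows that for every $b\in X$ the translate

$$g_b(x):=p(b+x)-p(b),\qquad x\in K,$$

satisfies $g_b\leqq g$ and belongs to $G$.

*Step 2: $p$ is odd.* Let $h\in K\cap -K$. By definition,

$$g_b(h)+g_{b+h}(-h)=0\quad\text{for all }b\in X.\tag{2.1}$$

The function $\varphi:=y'\circ p-x'$ is nonnegative on $K$, hence on $X$. So $\psi(b):=\varphi(b)+\varphi(b+h)$ has a finite infimum $m$ on $X$. Choose $b_n$ with $\psi(b_n)\to m$, and let $(u,v)$ be a cluster point of the sequence $(g_{b_n},g_{b_n+h})$ in the compact space $G\times G$. Then $u\leqq g$ and $v\leqq g$. For every $x\in K$,

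$$\langle g_{b_n}(x)+g_{b_n+h}(x),y'\rangle-2\langle x,x'\rangle=\psi(b_n+x)-\psi(b_n)\ge m-\psi(b_n).$$

The right-hand side tends to $0$, and so $\frac12(u+v)\in F$. By minimality $\frac12(u+v)=g$. Since $u,v\leqq g$, this forces $u=v=g$. Passing to the cluster point in (2.1), we get $g(h)+g(-h)=0$. By homogeneity $p$ is odd on all of $X$.

Now

$$p(x+z)\leqq p(x)+p(z)=-\bigl(p(-x)+p(-z)\bigr)\leqq-p(-x-z)=p(x+z),$$

so $T:=p$ is linear. On $K$ we have $T=g\leqq f$. The linear form $\varphi=y'\circ T-x'$ is nonnegative and therefore zero. ∎

REMARK. If one only wants some linear $T\leqq f$, step 2 is unnecessary. For $y'=0$ and $x'=0$ we have $F=G$, so minimality gives $g_b=g$ for all $b$ at once. By homogeneity this says that $p$ is additive.

## 3. Main theorems.

It remains to attend to the topological assertions.

THEOREM 3.1. *Let $f$ be convex and satisfy* (1.1), *and suppose that*

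(i) *$X$ is a Mackey space,*

(ii) *$Y'=C'-C'$,*

(iii) *all order intervals are compact in $Y_\sigma$.*

*Then $\partial f(x_0)$ is nonvoid, convex, equicontinuous in $\mathscr L(X,Y_\sigma)$ and compact in $\mathscr L_s(X,Y_\sigma)$.*

PROOF. Let $L$ be the set of all linear mappings $T:X\to Y$, continuous or not, with $T\leqq f$ on $K$. It is convex, and it is nonvoid by proposition 2.2 with $y'=0$, $x'=0$. We have

$$Tx\in[-f(-x),\,f(x)]\quad\text{for }T\in L,\ x\in K\cap-K.\tag{3.1}$$

Let $y'\in C'$. By (1.1), the points $x\in K\cap -K$ with $\langle f(\pm x),y'\rangle\le1$ form a neighbourhood of $0$. On it $|\langle Tx,y'\rangle|\le1$ for all $T\in L$, by (3.1). Thus $y'\circ L$ is equicontinuous, and by (ii) the same holds for every $y'\in Y'$. This means that $L$ is an equicontinuous subset of $\mathscr L(X,Y_\sigma)$. In particular each $T\in L$ is continuous for the weak topologies, and (i) gives $T\in\mathscr L(X,Y)$. Hence

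$$L=\partial f(0).\tag{3.2}$$

Finally, $L$ is closed in $(Y_\sigma)^X$. As $K\cap-K$ is absorbing, (3.1) places $L$ in a product of order intervals. So $L$ is compact by (iii) and Tychonoff's theorem. ∎

THEOREM 3.2. *With the hypotheses of theorem* 3.1, *$f$ is regularly subdifferentiable at $x_0$.*

PROOF. In (1.2) the inclusion $\subset$ holds because $y'$ preserves the order. The inclusion $\supset$ is proposition 2.2 together with (3.2). ∎

## 4. Cones whose dual has an interior point.

We now check that the situation of [9] is covered.

PROPOSITION 4.1. *If $C'$ has a $\tau(Y',Y)$-interior point $e$, then* (ii) *and* (iii) *hold.*

PROOF. By the definition of the Mackey topology there is a nonvoid weakly compact convex symmetric set $D\subset Y$ whose polar $W$ satisfies $e+W\subset C'$. The set $W$ is symmetric and absorbing, and $2w=(e+w)-(e-w)$. This proves (ii).

For $y\in[0,z]$ and $w\in W$ we have

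$$|\langle y,w\rangle|\le\langle y,e\rangle\le\langle z,e\rangle .$$

By the bipolar theorem $[0,z]\subset(1+\langle z,e\rangle)D$. Being weakly closed, $[0,z]$ is weakly compact. Every nonvoid order interval is a translate of such a set. ∎

From theorems 3.1 and 3.2 we therefore obtain

THEOREM 4.2. *Let $X$ be a Mackey space, for instance any Banach space, and let $C'$ have a $\tau(Y',Y)$-interior point. If $f$ is convex and satisfies* (1.1), *then $\partial f(x_0)$ is nonvoid, convex, equicontinuous in $\mathscr L(X,Y_\sigma)$ and compact in $\mathscr L_s(X,Y_\sigma)$, and*

$$y'\circ\partial f(x_0)=\partial(y'\circ f)(x_0)\quad\textit{for all }y'\in C'.$$

This contains Theorems 3.3 and 3.4 of [9], including the improvement in the note added in proof there. Reflexivity of $X$ is not needed, and the separate hypothesis (c) of [9] on order intervals is automatically fulfilled.

REMARK. Suppose that $C$ has a weakly compact convex base $B$ contained in a hyperplane $\{y:\langle y,e\rangle=1\}$, $e\in Y'$. Then $D:=\operatorname{conv}(B\cup-B)$ is weakly compact, convex and symmetric, and its polar $W$ satisfies $e+W\subset C'$. So theorem 4.2 applies, and Theorem 4.3 of [9] follows without semireflexivity of $Y$.
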